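# EXACT WORST-CASE RATES OF EMPIRICAL BAYES ESTIMATION IN NONCONTINUOUS LEBESGUE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Empirical Bayes estimation of $\omega$ under squared error loss is studied for Lebesgue densities $u(x)C(\omega)e^{\omega x}$. The function $u$ is known but need not be continuous anywhere, and the prior has support in a known bounded interval. Singh (1976) obtained an excess risk $O(n^{-2\gamma/(4+3\gamma)})$ under a boundedness condition and an integrability condition indexed by $\gamma\in[0,2)$.

Under the same two conditions, one estimator, not depending on $\gamma$, is shown to have excess risk $O(n^{-\rho})$. Here $\rho=1/3$ for $\gamma\le1/3$, $\rho=5\gamma/(4+3\gamma)$ for $1/3\le\gamma\le8/7$, and $\rho=(4-\gamma)/(6-2\gamma)$ for $\gamma\ge 8/7$. This is the exact minimax order in the worst case over $u$, when the constants in the conditions are given and sufficiently large. If $u$ is held fixed and the conditions hold for all priors on the interval, the estimator attains the exponent $\max\{1/3,\,5\gamma/(4+3\gamma)\}$. For each $\gamma$, a family is exhibited in which this is the minimax exponent.

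*Key words and phrases.* Empirical Bayes estimation, exponential family, irregular carrier, minimax regret.

## 1. Introduction

In the empirical Bayes (EB) problem of Robbins [7], the observations from $n$ earlier repetitions of a decision problem substitute for knowledge of the prior. A procedure is judged by the excess of its risk over the Bayes risk. We say that it has *rate* $\delta$ when this excess is $O(n^{-\delta})$.

Singh [8] studied estimation of the natural parameter in a Lebesgue exponential family whose carrier $u$ has no smoothness. For priors on a bounded interval, his Theorem 4.1 gives the rate $2\gamma/(4+3\gamma)$ under conditions (A.0) and (A.1), recalled in Section 2. In [9] he used kernels of higher order, admitted unbounded parameter spaces, and obtained rates near 1 under sufficiently strong integrability conditions. With (A.1), this kind of argument bounds the excess risk by the power $\gamma/2$ of a mean squared error, so it does not pass the rate $\gamma/2$. The lower bounds in [8] and [9] concern the particular estimators proposed there.

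More is known for particular smooth carriers. For bounded normal means, Li, Gupta and Liese [5] obtained $O((\log n)^8/n)$, and Jiang and Zhang [2] obtained $O((\log n)^5/n)$. The lower bound of Polyanskiy and Wu [6] and the upper bound of Chen and Wu [1] identify the order in that family as $n^{-1}(\log n/\log\log n)^2$. These results do not determine what can be achieved under (A.0) and (A.1) alone.

We determine it here. Put

$$
\rho(\gamma)=\begin{cases}1/3,&0\le\gamma\le1/3,\\ 5\gamma/(4+3\gamma),&1/3\le\gamma\le8/7,\\ (4-\gamma)/(6-2\gamma),&8/7\le\gamma<2.\end{cases}\tag{1.1}
$$

For every $\gamma<2$, this exceeds both $2\gamma/(4+3\gamma)$ and $\gamma/2$. Theorem 4.1 gives the rate $\rho(\gamma)$ with no logarithmic factor. As in [8], its constant depends on $u$ and the prior only through the bounds in (A.0) and (A.1). Theorem 5.1 shows that no estimator admits a bound of this kind of smaller order.

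When $u$ is fixed and (A.1) holds for all priors on the interval, Theorem 4.2 gives the rate $5\gamma/(4+3\gamma)$, which is $5/2$ times that of [8], on the whole range of $\gamma$. Theorem 5.2 exhibits a fixed family, satisfying both conditions, whose minimax exponent is the larger of this rate and $1/3$.

Several of our tools have precedents. Walther, Ali, Shen and Boyd [11] build shape-constrained confidence bands from the probabilities of intervals between order statistics. Lewis, Feng, Reeve, Xu and Samworth [4] use a confidence band to estimate the score of a log-concave density, and find the order $n^{-1/3}$, up to logarithms, for bounded scores. Our local fit is a penalized least squares estimator of a density ratio, of the type studied in [3]. Bounding excess risk through polynomial approximation and a derivative inequality for polynomials is the method of [1]. The lower bounds use the testing arguments of Le Cam and Assouad; see [10], and [6] for their use in EB problems. The new steps are the bound on a random partition in Lemma 4.1, the inequality for irregular weights in Lemma 4.2, and the constructions of Section 5.

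The model is as follows. Let $u\ge0$ be measurable and not a.e. zero, and let $d\mu=u\,dx$. Put $1/C(\omega)=\int e^{\omega x}d\mu(x)$, and let $\Omega$ be the set where this integral is finite. Fix $\alpha<\beta$ in $\Omega$, write $L=\beta-\alpha$, and let $\mathscr G$ be the class of all priors on $[\alpha,\beta]$. Given $\omega$, the observation $X$ has $\mu$-density $C(\omega)e^{\omega x}$. If $\omega\sim G\in\mathscr G$, the marginal law $P_G$ of $X$ has $\mu$-density

$$
f_G(x)=\int C(\omega)e^{\omega x}\,dG(\omega),\tag{1.2}
$$

and the Bayes estimator is $\psi_G=(\log f_G)'$. Formula (1.2) defines an entire function. On the real line $\alpha\le\psi_G\le\beta$ and $0\le\psi_G'\le L^2$, since $\psi_G'$ is a posterior variance.

## 2. The empirical Bayes problem and the assumptions

Let $X_1,\dots,X_n$ be the past observations, i.i.d. according to $P_G$. An EB estimator $\psi_n$ is a function of these and of the present observation $X$. If $R_n$ is its risk and $R(G)$ the Bayes risk, conditioning on the observations gives

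$$
R_n-R(G)=\mathsf E\int(\psi_n-\psi_G)^2\,dP_G,\tag{2.1}
$$

where $\mathsf E$ is expectation over the past. We write $f=f_G$, $P=P_G$ and $p=uf$ when $G$ is understood.

Fix $h>0$. For a function $t$, let $t_*(x)$ and $t^*(x)$ be its essential infimum and supremum on $[x,x+2h)$. The conditions of [8] are

$$
u^*f\le A\quad\text{on }\{u>0\},\tag{A.0}
$$

$$
\int f^{1-\gamma/2}\,(u^*/u_*^2)^{\gamma/2}\,d\mu\le K,\tag{A.1}
$$

with $0\le\gamma<2$. In [8] the width $h$ decreases with $n$. Both conditions persist when $h$ is decreased, so it suffices to state them for one width. It is also assumed there that $\{u>0\}$ is an interval $(a,\infty)$, $a\ge-\infty$. Our upper bounds do not need this, and the families in our lower bounds satisfy it.

For the upper bounds we use more general conditions. Let $\xi>0$ and $0\le\gamma<1+\xi$, and define the measure

$$
K_G(S)=\int_S (uf)^{\xi}(u_*f)^{-\gamma}\,dP .
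$$

The conditions are

$$
uf\le A\quad\text{a.e.},\tag{B.0}
$$

$$
K_G(\mathbb R)\le K.\tag{B.1}
$$

By the Lebesgue differentiation theorem, $u_*\le u\le u^*$ a.e. Hence (A.0) implies (B.0), and for $\gamma>0$, (A.1) implies (B.1) with $\xi=\gamma/2$. Put

$$
r=\frac{\xi+2\gamma}{2+3\xi},\qquad \theta=\frac{2}{2+3\xi}.\tag{2.2}
$$

Both lie in $(0,1)$. When $\xi=\gamma/2$ they equal $5\gamma/(4+3\gamma)$ and $4/(4+3\gamma)$.

The letter $c$ denotes positive finite constants, which may change from one occurrence to the next. Unless otherwise stated, they depend only on $\alpha,\beta,h,\xi,\gamma$.

## 3. Construction of the EB estimator

A pilot sample is used to divide the line into cells on which $f$ is comparable to a single exponential. The remaining observations are used to fit a power series on each cell. The construction uses only $u$, $\alpha$, $\beta$ and the data.

Let $n\ge400$, $k_n=\lceil16\log n\rceil$, $q=\lfloor n/(2k_n)\rfloor\ge2$ and $\kappa=1/q$. Thus $\kappa$ is of exact order $n^{-1}\log n$. The pilot sample consists of the first $qk_n-1$ observations. Its order statistics of ranks $k_n,2k_n,\dots,(q-1)k_n$ cut the line into $q$ intervals, called *blocks*. Define

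$$
\mathscr C=\{H\in\mathscr G:\ \kappa/2<P_H(B)<2\kappa\ \text{ for every block }B\}.
$$

Each $P(B)$ is distributed as the $k_n$th smallest of $qk_n-1$ independent uniform variables. By the binomial Chernoff bounds, the events $P(B)\ge2\kappa$ and $P(B)\le\kappa/2$ each have probability at most $e^{-k_n/8}\le n^{-2}$. Therefore

$$
\Pr(G\notin\mathscr C)\le1/n.\tag{3.1}
$$

If $\mathscr C$ is empty, put $\psi_n=\alpha$. Otherwise let

$$
\underline\psi=\inf_{H\in\mathscr C}\psi_H,\qquad\overline\psi=\sup_{H\in\mathscr C}\psi_H .
$$

At each point these are semicontinuous functions of the cut points, and so are measurable.

Call a dyadic interval $[i2^j,(i+1)2^j)$, $i,j\in\mathbb Z$, with center $z$ and length $\ell$, *flat* if

$$
\overline\psi(z+8\ell)-\underline\psi(z-8\ell)\le7/\ell.\tag{3.2}
$$

All dyadic intervals with $\ell\le7/L$ are flat. The inequalities defining $\mathscr C$ are strict, so $\mathscr C$ contains a nondegenerate prior, whose Bayes estimator is strictly increasing. Hence the flat intervals containing a given point have bounded length. The maximal flat intervals therefore partition the line, and we call them *cells*. The dyadic parent of a cell $J$ is not flat, so

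$$
s_J:=1/|J|<2L/7.\tag{3.3}
$$

Let $J$ be a cell with center $z$ and length $\ell$. Put $W=[z-\ell,z+\ell]$ and $\omega_J=\underline\psi(z-8\ell)$. If $\mu(W)=0$, put $\psi_n=\alpha$ on $J$. Otherwise let $\nu$ be the probability measure on $W$ proportional to $e^{\omega_Jx}d\mu(x)$. Let $\mathcal H$ be the Hilbert space of real power series

$$
g(x)=\sum_{j\ge0}a_j\Big(\frac{x-z}{8\ell}\Big)^j,\qquad \|g\|^2=\sum_{j\ge0}a_j^2<\infty .
$$

Let $X_1',\dots,X_N'$ be the past observations outside the pilot sample which fall in $W$. Let $\hat\phi$ be the minimizer over $\mathcal H$ of

$$
N\int g^2d\nu-2\sum_{i=1}^Ng(X_i')+\|g\|^2.\tag{3.4}
$$

For $x\in J$, the proposed estimator is

$$
\psi_n(x)=\text{the point of }[\omega_J,\ (\omega_J+7/\ell)\wedge\beta]\text{ nearest to }\ \omega_J+\hat\phi'(x)/\hat\phi(x),\tag{3.5}
$$

where the ratio is read as 0 if $\hat\phi(x)\le0$.

## 4. Upper bounds for $R_n-R(G)$ and the rates attained by the estimator

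In Lemmas 4.1–4.3 we fix a pilot sample for which $G\in\mathscr C$. If $H\in\mathscr C$ and $B$ is a block, then $P_H(B)/P(B)$ lies in $(1/4,4)$. This ratio is an average of the continuous function $f_H/f$ over the interval $B$. Consequently

$$
|\log f_H(x)-\log f(x)|\le\log4\quad\text{for some }x\in B.\tag{4.1}
$$

Call a cell *heavy* if $P(J)\ge4\kappa$. A heavy cell contains a block, because an interval containing no block meets at most two.

**LEMMA 4.1.** *Summing over all cells,*

$$
\sum_J s_J\min\{P(J),\kappa\}\le696\,L\kappa.\tag{4.2}
$$

*In particular, $\sum_{J\text{ heavy}}s_J\le696L$.*

**PROOF.** Put $\psi_G(-\infty)=\alpha$ and $\psi_G(\infty)=\beta$. Let $I$ be a dyadic interval with center $z$ and length $\ell$. Let $B'$ be the block following the one that contains $z+8\ell$, and let $B''$ be the block following the one that contains $\sup B'+\ell$. Put $z^+=\sup B''$, or $z^+=\infty$ if one of these blocks does not exist. Define $z^-$ symmetrically, and let $U(I)=[z^-,z^+]$. The real points of $U(I)$ are covered by at most 8 blocks and 3 intervals of total length $18\ell$.

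Suppose that $z^+<\infty$ and $H\in\mathscr C$. Choose $x'\in B'$ and $x''\in B''$ as in (4.1). Since $x''-x'\ge\ell$, and since $\log f_H$ and $\log f$ are convex,

$$
\psi_H(z+8\ell)\le\frac{\log f_H(x'')-\log f_H(x')}{x''-x'}\le\psi_G(z^+)+\frac{\log16}{\ell}.
$$

Thus $\overline\psi(z+8\ell)\le\psi_G(z^+)+3/\ell$, which is also true when $z^+=\infty$. Similarly $\underline\psi(z-8\ell)\ge\psi_G(z^-)-3/\ell$. It follows that if $I$ is not flat, $\psi_G$ increases by more than $1/\ell$ over $U(I)$.

For a cell $J$, let $U_J=U(I)$, where $I$ is the parent of $J$. Take any finite family of cells and go through it in order of increasing length. Select $J$ when $U_J$ is disjoint from the sets $U$ of all cells already selected. The total increase of $\psi_G$ is $L$, so

$$
\sum_{J\text{ selected}}s_J\le2L.\tag{4.3}
$$

Every cell $J'$ of the family can be assigned to a selected $J$ with $|J|\le|J'|$ and $U_J\cap U_{J'}\ne\emptyset$.

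Fix a selected $J$ and an integer $i\ge0$. Consider the cells of length $\ell=2^i|J|$ assigned to $J$, and let $J_1,J_2$ be the leftmost and rightmost of them. They all lie in the interval $U_{J_1}\cup U_J\cup U_{J_2}$. This is covered by 24 blocks and 9 intervals of total length at most $108\ell$. At most $108+18=126$ of the cells meet these 9 intervals. The others lie in the 24 blocks and have total probability at most $48\kappa$.

The sum of $\min\{P(J'),\kappa\}$ over these cells is therefore at most $174\kappa$. Multiply by $2^{-i}s_J$, sum over $i$, and use (4.3). This proves (4.2) for every finite family, and hence for all cells. □

The next lemma bounds the derivative of an analytic function by the function itself, in the norm of $L_2(P)$. It is here that the conditions on $u$ enter.

**LEMMA 4.2.** *Let $J$ be a cell with center $z$ and length $\ell$, and let $s,\varepsilon>0$. Let $g$ be analytic near the disc $|\zeta-z|\le4\ell$ and real on the real axis. Suppose that $|g|\le s\ell$ on the disc and $\int_Wg^2dP\le\varepsilon^2$. Then*

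$$
\int_J(g')^2dP\le c\,\Lambda\,s^{2-2\chi}\varepsilon^{2\chi}\tag{4.4}
$$

*for each of the following pairs $(\Lambda,\chi)$:*

(i) *$(A^{2/3},\,1/3)$, if* (B.0) *holds; in this case $c$ is absolute;*

(ii) *$(K_G(J)^\theta,\,r)$, if* (B.1) *holds;*

(iii) *$(K_G(J),\,\gamma/2)$, if* (B.1) *holds with $\xi=\gamma/2$.*

**PROOF.** We may assume that $P(J)>0$, and so $K_G(J)>0$. By Cauchy's estimate, $|g'|\le s$ on $|\zeta-z|\le\ell$. Fix $0<t<s$, and put

$$
V=\{x\in J:|g'(x)|>t\},\qquad\tau=\varepsilon^2/t^2 .
$$

Let $d$ be the least positive integer with $16d^32^{-d}s\le t$. Then $d\le c(1+\log(s/t))$ with an absolute $c$. We shall show that

$$
P(V)\le c\,d^7\Lambda\tau^\chi.\tag{4.5}
$$

Since $\chi<1$, multiplying (4.5) by $2t$ and integrating over $(0,s)$ gives (4.4).

Let $T$ be the Taylor polynomial of $g'$ at $z$ of degree $d-1$. On $J$ we have $|g'-T|\le2^{1-d}s\le t/4$. The set $\{x\in J:|T(x)|>3t/4\}$ contains $V$ and consists of at most $2d$ intervals. On each of them $g'$ has constant sign and $|g'|>t/2$. Hence $|g(x)|\ge t|x-x_0|/2$ there, where $x_0$ minimizes $|g|$ on the closure of that interval.

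Let $Z_\delta$ be the set of points within $\delta$ of one of these $x_0$. Its Lebesgue measure is at most $4d\delta$, and Chebyshev's inequality gives

$$
P(V)\le4\tau/\delta^2+P(V\cap Z_\delta).\tag{4.6}
$$

Under (B.0) the last term is at most $4d\delta A$. The choice $\delta=(\tau/A)^{1/3}$ proves (4.5) in case (i).

For the other cases we first show that

$$
u_*(x)f(x)\le c\,d^6\tau\qquad\text{for }x\in V.\tag{4.7}
$$

Put $\eta=\min(2h,1/L)$. By (3.3), $\eta\le\ell/2$, so $[x,x+\eta]\subset W$. Write $\|\cdot\|_2$ for the root mean square on this interval with respect to Lebesgue measure. Let $S$ be the Taylor polynomial of $g$ at $x$ of degree $d$. Cauchy's estimates on the disc of radius $\ell$ about $x$ give $|g-S|\le2^{1-d}s\eta$ on the interval.

On the same interval, Markov's inequality gives $|S'|\le2d^2\eta^{-1}\max|S|$, and expansion in Legendre polynomials gives $\max|S|\le(d+1)\|S\|_2$. Therefore

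$$
t<|S'(x)|\le4d^3\eta^{-1}\big(\|g\|_2+2^{1-d}s\eta\big)\le4d^3\eta^{-1}\|g\|_2+t/2 .
$$

Since $(\log f)'\ge\alpha$, it follows that

$$
\varepsilon^2\ge e^{-|\alpha|\eta}u_*(x)f(x)\,\eta\|g\|_2^2\ge e^{-|\alpha|\eta}u_*(x)f(x)\,\frac{\eta^3t^2}{64d^6},
$$

which is (4.7).

In case (iii) the integrand defining $K_G$ is at least $(u_*f)^{-\gamma/2}$ a.e. So (4.7) gives $P(V)\le K_G(J)(cd^6\tau)^{\gamma/2}$, and (4.5) follows.

In case (ii), (4.7) gives $\int_Vp^{1+\xi}dx\le K_G(J)(cd^6\tau)^\gamma$. By Hölder's inequality,

$$
P(V\cap Z_\delta)\le c\,d^7\big(\delta^\xi K_G(J)\tau^\gamma\big)^{1/(1+\xi)} .
$$

Put $m=K_G(J)^\theta\tau^r$ and $\delta=(\tau/m)^{1/2}$. By (2.2), $\delta^\xi K_G(J)\tau^\gamma=m^{1+\xi}$. Thus (4.6) gives $P(V)\le cd^7m$, which is (4.5). □

**LEMMA 4.3.** *For each heavy cell $J$, choose a pair $(\Lambda_J,\chi_J)$ permitted by Lemma 4.2. Then, conditionally on the pilot sample,*

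$$
\mathsf E\int(\psi_n-\psi_G)^2dP\le cL^2\kappa+c\sum_{J\text{ heavy}}\Lambda_J\,s_J^{2-2\chi_J}\,n^{-\chi_J}.\tag{4.8}
$$

*If only the pair* (i) *is used, $c$ is absolute.*

**PROOF.** Fix a cell $J$ with $P(J)>0$, and use the notation of Section 3. By (3.2), $0\le\psi_G-\omega_J\le7/\ell$ on $[z-8\ell,z+8\ell]$. In particular $|\psi_n-\psi_G|\le7s_J$ on $J$. By (3.3) and (4.2), the cells which are not heavy contribute at most $cL^2\kappa$ in all.

Now let $J$ be heavy. Given $N$, the $X_i'$ are i.i.d. with a $\nu$-density $\phi(x)$ which is a constant multiple of $f(x)e^{-\omega_Jx}$. Thus $\phi'/\phi=\psi_G-\omega_J$, and $\phi=1$ somewhere in $W$. With $\Gamma=e^{112}$, we get $\Gamma^{-1}\le\phi\le\Gamma$ on $[z-8\ell,z+8\ell]$. By (1.2), $|\phi(\zeta)|\le\phi(\operatorname{Re}\zeta)$. Parseval's identity on the circle $|\zeta-z|=8\ell$ then gives $\|\phi\|\le\Gamma$.

At every point of $J$,

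$$
|\psi_n-\psi_G|\le2\Gamma\big(|\hat\phi'-\phi'|+7s_J|\hat\phi-\phi|\big).\tag{4.9}
$$

Indeed, if $|\hat\phi-\phi|>1/(2\Gamma)$, the right side exceeds $7s_J$. Otherwise $\hat\phi\ge1/(2\Gamma)$, and (4.9) follows from

$$
\frac{\hat\phi'}{\hat\phi}-\frac{\phi'}{\phi}=\frac{(\hat\phi'-\phi')-(\phi'/\phi)(\hat\phi-\phi)}{\hat\phi}.
$$

Give $\mathcal H$ the equivalent inner product $\langle g,\tilde g\rangle_N=N\int g\tilde g\,d\nu+\langle g,\tilde g\rangle$. By (3.4), for every $g\in\mathcal H$,

$$
\langle\hat\phi-\phi,g\rangle_N=\sum_{i=1}^N\Big(g(X_i')-\int g\phi\,d\nu\Big)-\langle\phi,g\rangle .
$$

Given $N$, the mean square of this expression is at most

$$
\Gamma N\int g^2d\nu+\Gamma^2\|g\|^2\le\Gamma^2\langle g,g\rangle_N .
$$

Apply this to the elements representing evaluation and differentiation at $x\in J$. For any basis $(g_j)$ orthonormal in $\langle\cdot,\cdot\rangle_N$, these elements have squared norms $\sum_j g_j(x)^2$ and $\sum_j g_j'(x)^2$. With (4.9) we obtain

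$$
\mathsf E\Big[\int_J(\psi_n-\psi_G)^2dP\,\Big|\,N\Big]\le c\sum_{j\ge0}\int_J\big\{(g_j')^2+s_J^2g_j^2\big\}\,dP.\tag{4.10}
$$

We choose the basis as follows. Let $\mathcal H_j$ be the closed subspace on which $a_0=\dots=a_{j-1}=0$. In the new inner product, let $g_j$ be a unit vector of $\mathcal H_j$ orthogonal to $\mathcal H_{j+1}$. These vectors are orthonormal, and they are complete because $\bigcap_j\mathcal H_j=\{0\}$.

Since $\|g_j\|\le1$, the Cauchy–Schwarz inequality gives $|g_j|\le2^{1-j}$ on $|\zeta-z|\le4\ell$. Also $N\int g_j^2d\nu\le1$, and hence $(N+1)\int g_j^2d\nu\le5$. Therefore

$$
\int_Wg_j^2dP=P(W)\int g_j^2\phi\,d\nu\le\varepsilon^2:=\frac{5\Gamma P(W)}{N+1}.
$$

The variable $N$ is binomial with at least $n/2$ trials and success probability $P(W)$. Thus $\mathsf E\varepsilon^2\le10\Gamma/n$.

Apply Lemma 4.2 to $g_j$ with $s=2^{1-j}s_J$, sum the geometric series in $j$, and use Jensen's inequality. The derivative terms in (4.10) then have expectation at most $c\Lambda_Js_J^{2-2\chi_J}n^{-\chi_J}$. The other terms have expectation at most

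$$
cs_J^2\sum_{j\ge0}\min\{10\Gamma/n,\ 4^{1-j}P(J)\}\le cs_J^2\min\{\kappa,P(J)\}.
$$

By (3.3) and (4.2), the sum of the last expression over $J$ is at most $cL^2\kappa$. □

We now state the first main result. Its constants do not depend on $u$ or $G$.

**THEOREM 4.1.** *Let $G\in\mathscr G$ and $n\ge400$, and let $\psi_n$ be given by* (3.5).

(a) *If* (B.0) *holds, then, with an absolute constant $c$,*

$$
R_n-R(G)\le c\big(A^{2/3}L^{4/3}n^{-1/3}+L^2n^{-1}\log n\big).
$$

(b) *If* (B.1) *holds with $0<\gamma<2$ and $\xi=\gamma/2$, then*

$$
R_n-R(G)\le c(1+K)\,n^{-\min\{5\gamma/(4+3\gamma),\ (4-\gamma)/(6-2\gamma)\}} .
$$

*In particular, if* (A.0) *and* (A.1) *hold with $0\le\gamma<2$, then*

$$
R_n-R(G)\le c(\alpha,\beta,h,\gamma,A,K)\;n^{-\rho(\gamma)}.\tag{4.11}
$$

**PROOF.** By (3.1), the event $G\notin\mathscr C$ contributes at most $L^2/n$ to (2.1). It remains to bound the sum in (4.8). All sums below are over heavy cells.

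For (a), use the pair (i). By (3.3) and Lemma 4.1, $\sum s_J^{4/3}\le696L^{4/3}$.

For (b), put $\lambda=(2-2r)/(1-\theta)$. For any collection of cells, Hölder's inequality gives

$$
\sum K_G(J)^\theta s_J^{2-2r}\le K^\theta\Big(\sum s_J^\lambda\Big)^{1-\theta}.\tag{4.12}
$$

Here $\lambda=(8-4\gamma)/(3\gamma)$. If $\gamma\le8/7$, then $\lambda\ge1$ and $\sum s_J^\lambda\le696L^\lambda$. The pair (ii) now gives the rate $r=5\gamma/(4+3\gamma)$.

If $\gamma>8/7$, put $t_0=n^{-(2-\gamma)/(6-2\gamma)}$. Use (iii) for the cells with $s_J\le t_0$ and (ii) for the others. Over the latter cells, $\sum s_J^\lambda\le696Lt_0^{\lambda-1}$. The sum in (4.8) is therefore at most

$$
Kt_0^{2-\gamma}n^{-\gamma/2}+cK^\theta t_0^{(8-7\gamma)/(4+3\gamma)}n^{-r}.
$$

The identities

$$
\frac{4-\gamma}{6-2\gamma}=\frac\gamma2+\frac{(2-\gamma)^2}{6-2\gamma}=\frac{5\gamma}{4+3\gamma}-\frac{(7\gamma-8)(2-\gamma)}{(4+3\gamma)(6-2\gamma)}
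$$

show that both terms have the order $n^{-(4-\gamma)/(6-2\gamma)}$. They also show that the minimum in (b) changes at $\gamma=8/7$. Taking the better of (a) and (b) gives (4.11). □

In a fixed family the number of short heavy cells is limited, and the change at $\gamma=8/7$ disappears.

**THEOREM 4.2.** *Fix $u$. Let $\xi>0$ and $0\le\gamma<1+\xi$, and let $r,\theta$ be given by* (2.2)*. Let $n\ge400$, and let $\psi_n$ be given by* (3.5)*. The constants below may also depend on $u$.*

(a) *If $G\in\mathscr G$ satisfies* (B.1)*, then*

$$
R_n-R(G)\le c(1+K)\,n^{-r}(\log n)^{1-\theta}.
$$

(b) *If $K_G(\mathbb R)<\infty$ for the two priors degenerate at $\alpha$ and at $\beta$, then*

$$
\sup_{G\in\mathscr G}\{R_n-R(G)\}\le c\,n^{-r}.
$$

*In particular, if* (A.1) *holds for these two priors with $0<\gamma<2$, the rate $5\gamma/(4+3\gamma)$ is attained uniformly over $\mathscr G$.*

**PROOF.** As before, it suffices to bound $\sum_{J\text{ heavy}}K_G(J)^\theta s_J^{2-2r}$ when $G\in\mathscr C$. The function $1/C$ is positive and continuous on $[\alpha,\beta]$, so $\bar C=\max_{[\alpha,\beta]}C$ is finite. We have $f_G(x)\le\bar Ce^{\beta x}$ for $x\ge0$ and $f_G(x)\le\bar Ce^{\alpha x}$ for $x\le0$. The function $f$ enters $K_G$ with the positive power $1+\xi-\gamma$. Hence in case (b), $K_G(\mathbb R)$ is bounded over $\mathscr G$.

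The two cells having 0 as an endpoint contribute at most $cK_G(\mathbb R)^\theta$. Every other cell on the positive half-line lies in some $\Delta_i=[2^i,2^{i+1})$ with $2^i>1/L$. We treat these cells. The negative half-line is handled in the same way, with $\alpha$ in place of $\beta$.

For $H\in\mathscr G$ and $x\ge0$, put $y_H(x)=\log\bar C+\beta x-\log f_H(x)$. This function is nonnegative, nondecreasing and concave. Thus, for $x>0$,

$$
\beta-\psi_H(x)\le y_H(x)/x,\qquad y_H(2x)\le2y_H(x).
$$

Put $Y_i=1+y_G(2^i)$. We claim that

$$
s_J\le32\,Y_i2^{-i}\qquad\text{for every heavy cell }J\subset\Delta_i.\tag{4.13}
$$

This is clear if $|J|>2^i/32$. Otherwise the center $\tilde z$ of the parent of $J$ satisfies $\tilde z-16|J|\ge2^{i-1}$. The parent is not flat, so some $H\in\mathscr C$ has $\beta-\psi_H(2^{i-1})>7s_J/2$. Since $J$ contains a block, there is an $x\in J$ satisfying (4.1) for this $H$. Then

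$$
7s_J/2<2^{1-i}y_H(x)\le2^{1-i}\{2y_G(2^i)+\log4\}\le4Y_i2^{-i},
$$

which proves (4.13). By (4.13) and (3.3), $\Delta_i$ contains at most $\min(32Y_i,\,L2^i)$ heavy cells. Moreover, by the definition of $Y_i$,

$$
f_G(x)\le ce^{-Y_i}\,C(\beta)e^{\beta x}\qquad\text{on }\Delta_i.\tag{4.14}
$$

For (a), suppose that $\Delta_i$ contains a heavy cell. By (4.14), $4\kappa\le P(\Delta_i)\le ce^{-Y_i}$, so $Y_i\le c\log n$. Let $\lambda=(2-2r)/(1-\theta)>0$. Then the sum of $s_J^\lambda$ over the heavy cells under consideration is at most

$$
c\sum_{i:\,2^i\le\log n}2^i+c\log n\sum_{i:\,2^i>\log n}(2^{-i}\log n)^\lambda\le c\log n .
$$

Inequality (4.12), which holds for general $\xi$, completes the proof of (a).

For (b), (4.14) gives $K_G(\Delta_i)\le ce^{-(1+\xi-\gamma)Y_i}$. The heavy cells in $\Delta_i$ therefore contribute at most

$$
c\,Y_i\,e^{-\theta(1+\xi-\gamma)Y_i}(Y_i2^{-i})^{2-2r}\le c\,2^{-(2-2r)i}.
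$$

This is summable over $2^i>1/L$. □

**EXAMPLE 4.1.** With $\xi=\gamma$, condition (B.1) reads $\int(u/u_*)^\gamma dP\le K$, and $r=3\gamma/(2+3\gamma)$. Let $u=vu_0$, where $v$ is any measurable function lying between two positive constants. Let $u_0$ be $e^{-x^2/2}$ on the line, or one of $x^\tau$ $(\tau\ge0)$, $\lceil x\rceil$ and $x^{-3/2}e^{-1/(2x)}$ on $(0,\infty)$. On $\{u>0\}$, the ratio $u/u_*$ is $O(e^{2h|x|})$ in the first case and bounded in the others. Theorem 4.2(b) applies for every $\gamma>0$, so the one estimator (3.5) attains every rate below 1.

The last carrier gives the inverse Gaussian family, and the boundary value $\beta=0$ is allowed. For the prior degenerate at 0, (A.1) requires $\gamma<2/3$, so the rate supplied by [8] is below $2/9$.

**EXAMPLE 4.2.** Let $u(x)=v(x)e^{-x^2/2}$, with $v$ measurable and $0<v\le1$. It may happen that $u_*\equiv0$, in which case (A.1) fails for every $\gamma>0$. Theorem 4.1(a) still gives the rate $1/3$, uniformly over $\mathscr G$.

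## 5. Lower bounds for $R_n-R(G)$ and the best rates possible for any estimator

In this section $\psi_n$ is an arbitrary EB estimator, which may depend on $u$.

It is convenient to specify priors through their transforms. Let $F(x)=\int e^{\omega x}dQ(\omega)$, where $Q$ is a finite nonzero measure on $[\alpha,\beta]$, and let $Z=\int F\,d\mu$. Then $dG=dQ/(ZC)$ defines a member of $\mathscr G$, with $f_G=F/Z$ and $\psi_G=F'/F$.

**LEMMA 5.1.** *Let $F_0,F_1$ be two such transforms, with integrals $Z_0,Z_1$ and priors $G_0,G_1$. Suppose that $\int(\sqrt{F_0}-\sqrt{F_1})^2d\mu\le aZ_0/n$, where $n\ge4a$. Then for every Borel set $S$,*

$$
\sum_{i=0}^1\mathsf E_{G_i}\int_S(\psi_n-\psi_{G_i})^2dP_{G_i}\ge\frac{e^{-8a}}4\int_S(\psi_{G_0}-\psi_{G_1})^2\min(f_{G_0},f_{G_1})\,d\mu .
$$

**PROOF.** Normalizing $\sqrt{F_0}$ and $\sqrt{F_1}$ in $L_2(\mu)$ gives $\int(\sqrt{f_{G_0}}-\sqrt{f_{G_1}})^2d\mu\le4a/n$. So the Hellinger affinity of the two marginals is at least $1-2a/n$. By Le Cam's inequality, the minimum of the two joint densities of $X_1,\dots,X_n$ has integral at least $\frac12(1-2a/n)^{2n}\ge\frac12e^{-8a}$. Now use the pointwise inequality

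$$
(\psi_n-\psi_{G_0})^2+(\psi_n-\psi_{G_1})^2\ge\tfrac12(\psi_{G_0}-\psi_{G_1})^2 .\qquad\square
$$

Both constructions below place narrow spikes on a low background. The frequency of observations in a spike is informative about the value of $f$ there, but their positions say little about its slope.

**THEOREM 5.1.** *Let $\alpha<\beta$, $h>0$ and $0\le\gamma<2$. There are positive constants $A,K,c$ with the following property. For every sufficiently large $n$, there are a function $u>0$ on $\mathbb R$, with $[\alpha,\beta]$ interior to $\Omega$, and a finite set $\mathscr G_n\subset\mathscr G$ of priors satisfying* (A.0) *and* (A.1)*, such that*

$$
\inf_{\psi_n}\max_{G\in\mathscr G_n}\{R_n-R(G)\}\ge c\,n^{-\rho(\gamma)} .
$$

**PROOF.** We choose an integer $M$ and a number $m$, and put $b=M^2/n$ and $\delta=(b/m)^{1/2}$. If $\gamma\le8/7$, take $M=1$ and $m=n^{-\rho(\gamma)}$. If $\gamma>8/7$, take $M=\lfloor n^{(2-\gamma)/(6-2\gamma)}\rfloor$ and $m=b$. In both cases substitution shows that

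$$
b\le m\le\delta\le1,\qquad Mm\le1,\qquad Mm\Big(\frac m{\delta b^2}\Big)^{\gamma/2}\le1,\qquad \frac mM\ge\frac12n^{-\rho(\gamma)}.\tag{5.1}
$$

These inequalities imply $Mb^{1-\gamma/2}\le1$.

Let $s=L/(4M+1)$, $x_i=iD$ and $S_i=[x_i,x_i+\delta]$. The spacing $D$ will be taken large after $n$ has been fixed. Put

$$
w(x)=e^{-2L|x|}+b\sum_{i=1}^Me^{-2L|x-x_i|},\qquad \pi=w+\frac m\delta\sum_{i=1}^M1_{S_i}.
$$

For $\sigma\in\{0,1\}^M$, with $\sigma_0=0$, define

$$
F_\sigma(x)=\sum_{i=0}^M\exp\{\alpha x+2sDi^2+(4i+\sigma_i)s(x-x_i)\}.
$$

Each coefficient of $x$ in these exponents lies in $[\alpha,\beta]$. Let $u=\pi/F_0$, where $F_0$ corresponds to $\sigma=0$. The tails of $\pi$ are of order $e^{-2L|x|}$, and $(\log F_0)'\in[\alpha,\beta]$. Hence $[\alpha,\beta]$ is interior to $\Omega$. Let $\mathscr G_n$ consist of the priors $G_\sigma$ given by the $F_\sigma$. With $T_\sigma=F_\sigma/F_0$, the marginal Lebesgue density is $p_\sigma=\pi T_\sigma/Z_\sigma$.

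For $i\ne j$, the logarithm of the ratio of the $i$th to the $j$th term of $F_\sigma(x_j)$ is

$$
-sD\{2(j-i)^2-\sigma_i(j-i)\}\le-sD .
$$

Therefore, as $D\to\infty$,

$$
T_\sigma(x_j+y)\to e^{\sigma_jsy},\qquad\psi_{G_\sigma}(x_j+y)\to\alpha+(4j+\sigma_j)s,\tag{5.2}
$$

locally uniformly in $y$, for $0\le j\le M$. The function $\log T_\sigma$ is $L$-Lipschitz. So for large $D$,

$$
\tfrac12e^{-L|x-x_j|}\le T_\sigma(x)\le2e^{L|x-x_j|}\qquad\text{for all }x,\ j,\ \sigma.\tag{5.3}
$$

We next verify the conditions. By (5.3),

$$
w(x)T_\sigma(x)\le2e^{-L|x|}+2b\sum_{i=1}^Me^{-L|x-x_i|}.\tag{5.4}
$$

From (5.1), (5.3) and (5.4), $Z_\sigma$ lies between two positive constants and $p_\sigma\le c$. Since $\log f$ is Lipschitz with constant $|\alpha|\vee|\beta|$, we have $u^*f\le cp_\sigma^*$ and $u_*f\ge c(p_\sigma)_*$. This gives (A.0), and reduces (A.1) to a bound on

$$
\int p_\sigma\,(p_\sigma^*)^{\gamma/2}\,(p_\sigma)_*^{-\gamma}\,dx .
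$$

Put $V_i=[x_i-2h,x_i+1]$ for $1\le i\le M$. If $x$ is in no $V_i$, the window $[x,x+2h)$ misses the spikes. Since $\log(wT_\sigma)$ is $3L$-Lipschitz, the integrand is then at most $c(wT_\sigma)^{1-\gamma/2}$. By (5.4), such $x$ contribute at most $c(1+Mb^{1-\gamma/2})\le c$.

For large $D$, $wT_\sigma/b$ lies between two positive constants on $[x_i-2h,x_i+1+2h]$. Thus on $V_i$ we have $(p_\sigma)_*\ge cb$ and $p_\sigma^*\le cm/\delta$, while $\int_{V_i}p_\sigma\le cm$. The sets $V_i$ together contribute at most $cMm(m/(\delta b^2))^{\gamma/2}\le c$. So (A.1) holds with $K$ independent of $n$.

Finally, let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Integrate $(\sqrt{T_\sigma}-\sqrt{T_{\sigma'}})^2$ against each summand of $\pi$ separately. By (5.2), (5.3) and dominated convergence, as $D\to\infty$,

$$
\int(\sqrt{F_\sigma}-\sqrt{F_{\sigma'}})^2d\mu\ \to\ \int(e^{sy/2}-1)^2\Big\{be^{-2L|y|}+\frac m\delta1_{[0,\delta]}(y)\Big\}dy .
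$$

The limit is at most $cs^2(b+m\delta^2)\le c/n$. For large $D$ we also have $|\psi_{G_\sigma}-\psi_{G_{\sigma'}}|\ge s/2$ and $\min(p_\sigma,p_{\sigma'})\ge cm/\delta$ on $S_i$. By Lemma 5.1, the contributions of $S_i$ to the two excess risks add to at least $cs^2m$. Average over $\sigma$ and sum over the disjoint sets $S_i$. The average excess risk is then at least $cMs^2m\ge cm/M$, and (5.1) completes the proof. □

The family in Theorem 5.1 changes with $n$. The next theorem uses one family for all $n$.

**THEOREM 5.2.** *Let $\alpha<\beta$, $h>0$, $\xi>0$ and $0\le\gamma<1+\xi$, and put $\bar r=\max(1/3,r)$. There is a function $u$, positive exactly on $(0,\infty)$ and with $\Omega=\mathbb R$, for which* (A.0) *holds uniformly over $\mathscr G$,*

$$
\sup_{G\in\mathscr G}\int(u^*f_G)^\xi(u_*f_G)^{-\gamma}\,dP_G<\infty,\tag{5.5}
$$

*and*

$$
\inf_{\psi_n}\sup_{G\in\mathscr G}\{R_n-R(G)\}=n^{-\bar r+o(1)}\qquad(n\to\infty).\tag{5.6}
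$$

*For $\xi=\gamma/2$,* (5.5) *says that* (A.1) *holds uniformly over $\mathscr G$, and $\bar r=\max\{1/3,\,5\gamma/(4+3\gamma)\}$.*

**PROOF.** For $j\ge1$ put

$$
x_j=\exp(j^{3/4}),\quad N_j=x_j\log j,\quad b_j=e^{-N_j},\quad m_j=\max(b_j,\ j^{-2}b_j^{\bar r}),\quad\delta_j=(b_j/m_j)^{1/2}.
$$

Then $b_j\le m_j\le b_j^{1/3}$, so $m_j\le\delta_j\le1$. The intervals $S_j=[x_j,x_j+\delta_j]$ are disjoint. Define

$$
w_j(x)=b_je^{-(x-x_j)^2},\qquad\pi_j=w_j+\frac{m_j}{\delta_j}1_{S_j},\qquad w=\sum_jw_j,\qquad\pi=\sum_j\pi_j .
$$

Let $u(x)=e^{-\beta x}\pi(x)$ for $x>0$, and $u(x)=0$ otherwise. Since $N_j/x_j\to\infty$, we have $\sum_jm_je^{tx_j}<\infty$ for every $t$. Hence $\Omega=\mathbb R$.

We first verify the conditions. Recall that $f_G(x)\le\bar Ce^{\beta x}$ for $x>0$. As $\pi$ is bounded, (A.0) holds uniformly. For (5.5) it suffices to show that

$$
\int_0^\infty\pi\,(\pi^*)^\xi\,\pi_*^{-\gamma}\,dx<\infty .
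$$

Let $0<\epsilon<1$ and $|x-y|\le2h$. Then $(y-x_j)^2\ge(1-\epsilon)(x-x_j)^2-4h^2/\epsilon$. So $w_j(y)\le c_\epsilon b_j^\epsilon w(x)^{1-\epsilon}$, and summation gives $w(y)\le c_\epsilon w(x)^{1-\epsilon}$. The same holds with $x$ and $y$ interchanged. Outside the sets $V_j=[x_j-2h,x_j+1]$, the integrand is therefore at most

$$
c_\epsilon\,w^{\,1+(1-\epsilon)\xi-\gamma/(1-\epsilon)} .
$$

The exponent is positive for small $\epsilon$, and every positive power of $w$ is integrable.

On $[x_j-2h,x_j+1+2h]$, the ratio $w/b_j$ lies between two positive constants not depending on $j$. This is because $\sum_{i\ge j}b_i\le cb_j$ and $(x_j-x_{j-1})^2/N_j\to\infty$. Hence $V_j$ contributes at most

$$
cm_j(m_j/\delta_j)^\xi b_j^{-\gamma}=c(m_jb_j^{-r})^{1/\theta}\le c(b_j^{1-r}+j^{-2}),
$$

which is summable. This proves (5.5). The upper bound in (5.6) now follows from Theorems 4.1(a) and 4.2(b).

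For the lower bound, let $n$ be large and choose $k$ with $N_{k-1}<\log n\le N_k$. Then $b_k\le1/n$ and $N_k\sim\log n$. Put

$$
d_0=\lceil x_kk^{-1/8}\rceil,\qquad d_1=\lceil x_kk^{-5/8}\rceil,\qquad I=\{j:0<|j-k|\le\sqrt k\}.
$$

For $z\ge0$ let $v_z(x)=e^{-x/x_k}-e^{-z/x_k}$, and define

$$
g=v_{x_k}\,v_0^{d_0}\prod_{j\in I}v_{x_j}^{d_1}.
$$

This is a polynomial in $e^{-x/x_k}$ of degree $d=O(x_kk^{-1/8})$. The absolute values of its coefficients add to at most $2^d$. For $x\ge0$ we have $|v_z(x)|\le\min(1,|x-z|/x_k)$.

We claim that

$$
\int_0^\infty g^2\pi\,dx\le cb_k\le c/n.\tag{5.7}
$$

The summand $\pi_k$ contributes at most $\int(x-x_k)^2\pi_k\,dx\le b_k+m_k\delta_k^2=2b_k$. The summands with $j>k+\sqrt k$ have total mass at most $3\sum_{j>k+\sqrt k}e^{-N_j/3}$. This is $o(b_k)$, since $N_j/N_k\to\infty$ uniformly for such $j$ and $N_{j+1}-N_j\to\infty$.

For the remaining $j\ne k$, the parts of the $\pi_j$ with $|x-x_j|>x_k^{2/3}$ have total mass at most $c\exp(-x_k^{4/3})=o(b_k)$. Suppose then that $x\ge0$ and $|x-x_j|\le x_k^{2/3}$. If $j\in I$, the factor $v_{x_j}^{d_1}$ gives

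$$
|g(x)|\le x_k^{-d_1/3}\le\exp(-x_kk^{1/8}/3).
$$

If $j<k-\sqrt k$, then

$$
x/x_k\le\exp(-\tfrac34k^{1/4})+x_k^{-1/3}\le\exp(-k^{1/4}/3),
$$

and the factor $v_0^{d_0}$ gives the same bound on $|g(x)|$. This bound is $o(b_k)$, and $\pi$ is integrable. So (5.7) holds.

Next, $g(x_k)=0$ and $|v_{x_k}'(x_k)|=1/(ex_k)$. For $j\neq k$ we have $|\log(x_j/x_k)|\ge ck^{-1/4}$. Hence, for large $k$, every factor of $g$ other than $v_{x_k}$ has modulus at least $1/k$ at $x_k$. Consequently

$$
2^{-d}|g'(x_k)|\ge x_k^{-1}(2k)^{-d}=e^{-o(N_k)}.\tag{5.8}
$$

Separate the positive and negative coefficients to write $2^{-d}g=g_1-g_0$. Here $g_0$ and $g_1$ are polynomials in $e^{-x/x_k}$ with nonnegative coefficients, and $0\le g_i\le1$ on $[0,\infty)$. Put $F_i(x)=e^{\beta x}(1+g_i(x))$. These are transforms of measures on $[\beta-d/x_k,\beta]$, which lies in $[\alpha,\beta]$ for large $k$.

The integrals $Z_0$ and $Z_1$ lie between $\int_0^\infty\pi$ and $2\int_0^\infty\pi$. By (5.7), $\int(\sqrt{F_0}-\sqrt{F_1})^2d\mu\le c/n$. Since $g_0(x_k)=g_1(x_k)$, (5.8) gives

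$$
|\psi_{G_1}(x_k)-\psi_{G_0}(x_k)|=\frac{2^{-d}|g'(x_k)|}{1+g_0(x_k)}\ge e^{-o(N_k)}.
$$

The difference $\psi_{G_1}-\psi_{G_0}$ is $L^2$-Lipschitz, and $\delta_k\le ke^{-(1-\bar r)N_k/2}$. So a bound of the same form holds throughout $S_k$. Also $\int_{S_k}\min(f_{G_0},f_{G_1})\,d\mu\ge cm_k$. By Lemma 5.1, one of the two excess risks is at least

$$
cm_ke^{-o(N_k)}\ge n^{-\bar r-o(1)} .\qquad\square
$$

## 6. Remarks

The proof of Theorem 5.1 accounts for the three ranges in (1.1). A spike of mass $m$ and width $\delta$, on a background of height $1/n$, conceals its slope when $nm\delta^2\le1$. For $\gamma\le1/3$, the largest such mass is set by (A.0). For $1/3\le\gamma\le8/7$, it is set by (A.1). Beyond $8/7$, many widely separated regions, each concealing a small change of slope, cost more than one spike. Theorem 4.2(a) shows that this last effect cannot lower the exponent in a fixed family.

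The lower bounds are worst-case statements about the families allowed by the assumptions. A particular family may admit a faster rate, as Example 4.1 shows. For the normal family itself, the result of [1] is sharper than that example. Theorem 5.2 determines the exponent in a fixed family but leaves a factor $n^{o(1)}$ undetermined. We have not decided whether a logarithmic factor is ever necessary in Theorem 4.2(a). The numerical constants in Section 3 were chosen for ease of proof, and no claim is made about the performance of (3.5) in small samples.
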